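# The Sample Size Needed to Improve on Likelihood Acquired Directions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cook and Forzani suggested that their normal-theory estimator of the central subspace, LAD, may be improvable for non-normal predictors, though probably only in large samples. We determine how large in the following model. The response is categorical, a fixed and known number of relevant predictors are normal given the response, and the remaining predictors form an independent block whose unknown distribution obeys two inequalities for polynomials. Let $p\to\infty$ with $n\ge p^{1+\epsilon_0}$ for some $\epsilon_0>0$. If $n=o(p^2)$, LAD is minimax among all estimators, with the exact constant, even over classes in which fixed-$p$ theory promises a gain at every member. More generally, suppose that polynomial scores of degree $k\ge2$ lower the efficiency bound for the class. That bound is uniformly attainable if and only if $n/p^k\to\infty$. When $n/p^k\to\tau$, the minimax excess over it has exact order $1/(1+\tau)$.

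**Key Words:** Adaptive estimation, Central subspace, Minimax lower bound, Score matching, Skewness.

## 1 Introduction

Many estimators of the central subspace $\mathcal S_{Y|\mathbf X}$ use the predictor $\mathbf X\in\mathbb R^p$ only through its first two moments given the response $Y$. Cook and Forzani (2009) called these F2M methods. They introduced LAD, the maximum likelihood estimator when $\mathbf X|Y$ is normal, and used the theory of Shapiro (1986) to show that it is then the efficient F2M method. They made two remarks about non-normal predictors. In their Section 4.2 they allowed that skewness or kurtosis may leave room for better estimators, but expected a nonparametric improvement to need large samples. In their Section 4.3 they argued that the distribution of the irrelevant part of $\mathbf X$ can often be ignored.

Existing efficiency theory does not say how large those samples must be. Ma and Zhu (2013) obtained a semiparametrically efficient estimator of $\mathcal S_{Y|\mathbf X}$ with $p$ fixed. The dimension is also fixed in the classical work on estimated weights (Browne, 1984) and on adaptation to an unknown error distribution (Bickel, 1982; Newey, 1988). For growing $p$, Lin, Li, Huang and Liu (2021) and Huang, Tian and Lin (2023) found minimax rates. Rates cannot decide the present question, which concerns a constant factor. Cheng, Sánchez-Becerra and Shephard (2023) estimated weights for many moments under sparsity, and Gupta, Lee and Price (2023) studied the finite-sample attainability of Fisher information when the density is known.

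In this article we keep the relevant predictors conditionally normal and let an independent irrelevant part have an unknown distribution. With $p$ fixed, LAD can then be inefficient by an arbitrarily large factor. We show that, in the minimax sense and under the conditions of Section 2, no part of this gain is available to any estimator when $n=o(p^2)$. The order $p^2$ is sharp. Although there are of order $p^3$ third moments and $p^4$ fourth moments, an explicit estimator comes within $O(p^2/n)$ of the efficiency bound that they determine. The same holds at each higher degree, with upper and lower bounds of matching order in the critical range $n\asymp p^k$.

Several ingredients are borrowed. Polynomial approximations to Fisher information are classical (Jarrett, 1984). Our estimator uses score matching (Hyvärinen, 2005), which Feng, Kao, Xu and Samworth (2024) applied to efficient linear regression, together with sample splitting (Schick, 1986). Its estimating equation resembles those of efficient independent component analysis (Chen and Bickel, 2006). The lower bound uses the near-orthogonality of high-degree features, which also underlies the degree-by-degree learning curves of kernel regression (Ghorbani, Mei, Misiakiewicz and Montanari, 2021). It combines this with a localized version of the van Trees argument (Gill and Levit, 1995).

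Section 2 gives the model and its efficiency bounds. Estimators are treated in Section 3 and lower bounds in Section 4. All proofs are in the Appendix.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_s$ for the $L^s$ norm. Symmetric matrices are compared in the positive semi-definite order. The matrix $(\mathbf I;\mathbf B)$ is $\mathbf I_d$ stacked above $\mathbf B$. We set $q=p-d$, and $\Pi_k$ is the space of polynomials on $\mathbb R^q$ of degree at most $k$.

## 2 Population Results

Let $\Pr(Y=y)=f_y>0$ for $y=1,\dots,h$. We observe $n$ independent copies of $(\mathbf X,Y)$, where

$$
\mathbf X=\boldsymbol\mu+\mathbf A\begin{pmatrix}\mathbf U\\ \mathbf Z\end{pmatrix},\qquad \mathbf U|(Y=y)\sim N_d(\boldsymbol\nu_y,\boldsymbol\delta_y),\qquad \mathbf Z\perp\!\!\!\perp(\mathbf U,Y). \tag{1}
$$

The vector $\boldsymbol\mu$, the nonsingular matrix $\mathbf A$ and the density of $\mathbf Z\in\mathbb R^q$ are unknown. Each $\boldsymbol\delta_y$ is positive definite, and both $\mathbf U$ and $\mathbf Z$ have mean zero and identity covariance. Model (1) satisfies the usual linearity and constant covariance conditions. It is the LAD model when $\mathbf Z$ is normal.

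Let $\boldsymbol\Omega=\sum_yf_y\boldsymbol\delta_y^{-1}$ and $\boldsymbol\Lambda=\sum_yf_y\boldsymbol\nu_y\boldsymbol\nu_y^T$. Then

$$
\mathbf w^T(\boldsymbol\Omega-\mathbf I)\mathbf w=\sum_yf_y\{|\boldsymbol\delta_y^{1/2}(\boldsymbol\delta_y^{-1}\mathbf w-\mathbf w)|^2+(\mathbf w^T\boldsymbol\nu_y)^2\}.
$$

We assume that $\boldsymbol\Omega>\mathbf I$, which by this identity says that no direction of $\mathbf U$ is redundant. The target $\mathcal S_{Y|\mathbf X}$ is then spanned by the first $d$ columns of $\mathbf A^{-T}$. Define the strictly increasing function

$$
v(r)=\operatorname{tr}(\boldsymbol\Omega-r\mathbf I)^{-1},\qquad 0\le r\le1 .
$$

Let $\Psi\supseteq\Pi_1$ be a finite-dimensional space of polynomials. Its *score* is the vector $\mathbf s_\Psi\in\Psi^q$ determined by

$$
\mathrm E\{\mathbf s_\Psi(\mathbf Z)\psi(\mathbf Z)\}=\mathrm E\nabla\psi(\mathbf Z),\qquad\psi\in\Psi. \tag{2}
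$$

Put $\mathbf J_\Psi=\mathrm E(\mathbf s_\Psi\mathbf s_\Psi^T)$ and $\mathbf R_\Psi=\mathbf J_\Psi^{-1}$. The score of a smaller space is the $L^2$ projection of the score of a larger one, and the score of $\Pi_1$ is $\mathbf Z$. Hence $\mathbf R_\Psi\le\mathbf I$. Let $v_\Psi$ be the average of $v$ over the $q$ eigenvalues of $\mathbf R_\Psi$. We use the subscript $k$ when $\Psi=\Pi_k$. For each distribution $P$ in (1) with enough moments,

$$
v(1)=v_1(P)\ge v_2(P)\ge\cdots>v(0).
$$

We call $v_k(P)$ the *degree-$k$ bound*. In particular, $v_2$ depends on $\mathbf Z$ through its third and fourth moments. The range of these bounds can be wide: if $d=1$ and $\boldsymbol\delta_y$ is constant, then $v(1)/v(0)=1/\boldsymbol\Lambda$.

The first proposition identifies when fixed-$p$ theory allows an improvement within the F2M class.

**Proposition 1** *Assume (1) with $p$ fixed and $\mathrm E|\mathbf Z|^4<\infty$. In the coordinates $(\mathbf U,\mathbf Z)$, write an estimate as $\operatorname{span}(\mathbf I;\mathbf F)$. For LAD, the asymptotic covariance of $\sqrt n\operatorname{vec}\mathbf F$ is the inverse of $(\boldsymbol\Omega-\mathbf I)\otimes\mathbf I_q$. For the optimally weighted minimum discrepancy F2M estimator it is the inverse of*

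$$
\boldsymbol\Omega\otimes\mathbf I_q-\{\mathbf I_{dq}+\boldsymbol\Lambda\otimes(\mathbf J_2-\mathbf I_q)\}^{-1}.
$$

*The two agree if and only if $\boldsymbol\Lambda=0$ or all third moments of $\mathbf Z$ vanish.*

From now on the distribution of $(\mathbf U,Y)$ is fixed, $d$ is known, $p\to\infty$, and $n\ge p^{1+\epsilon_0}$ for some $\epsilon_0>0$. Fix an integer $L\ge2$ and a constant $K\ge2L^2$. We require of $\mathbf Z$ that, for every $\psi\in\Pi_L$,

- **(C1)** $\|\psi(\mathbf Z)\|_s\le s^K\|\psi(\mathbf Z)\|_2$ for all $s\ge2$;
- **(C2)** $\mathrm E|\nabla\psi(\mathbf Z)|^2\le q^{1/3}\,\mathrm E\psi^2(\mathbf Z)$.

For large $K$ and $q$, these conditions hold when $\mathbf Z$ has independent coordinates with a common log-concave law, such as a standardized uniform or $\chi^2_5$. Condition (C1) then follows from Carbery and Wright (2001), and an expansion in product orthogonal polynomials gives (C2) with a constant in place of $q^{1/3}$. The examples in Section 4 show that strong dependence is also allowed.

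The loss is

$$
\ell(\widehat{\mathcal S})=\frac nq\sum_{j=1}^d\sin^2\phi_j,
$$

where the $\phi_j$ are the principal angles between $\widehat{\mathcal S}$ and $\mathcal S_{Y|\mathbf X}$ in the $\operatorname{var}(\mathbf X)$ inner product.

## 3 Estimation of $\mathcal S_{Y|\mathbf X}$ when $p$ Grows

### 3.1 LAD

A basis $\widehat{\boldsymbol\eta}$ of the LAD estimate $\widehat{\mathcal S}_1$ is a global maximizer of

$$
\log\det(\boldsymbol\eta^T\tilde{\boldsymbol\Sigma}\boldsymbol\eta)-\sum_y\tilde f_y\log\det(\boldsymbol\eta^T\tilde{\boldsymbol\Delta}_y\boldsymbol\eta) \tag{3}
$$

over $p\times d$ matrices of full rank. Here $\tilde{\boldsymbol\Sigma}$ and $\tilde{\boldsymbol\Delta}_y$ are the overall and within-class sample covariance matrices, and the $\tilde f_y$ are the class fractions.

**Theorem 1** *Along any sequence of distributions satisfying (1) and (C1), $\ell(\widehat{\mathcal S}_1)\to v(1)$ in probability.*

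### 3.2 An estimator of degree $k$

Split the data into three equal folds, discarding at most two observations. The *empirical score* of a polynomial space solves (2) with sample averages in place of expectations.

1. Compute LAD on the first fold. Choose an affine transformation $(\tilde{\mathbf U},\tilde{\mathbf Z})$ of $\mathbf X$ with mean zero and identity covariance on that fold, such that $\tilde{\mathbf U}$ consists of LAD predictors.

2. On the second fold, compute the empirical score of $\Pi_k$ from $\tilde{\mathbf Z}$. Let $\Psi$ be spanned by its $q$ components and $\Pi_1$.

3. On the third fold, compute the empirical score $\bar{\mathbf s}$ of $\Psi$. With all sample moments taken on this fold, let $\widehat{\mathbf R}=\{\operatorname{ave}(\bar{\mathbf s}\bar{\mathbf s}^T)\}^{-1}$ and $\widehat{\boldsymbol\Omega}=\sum_y\tilde f_y\widetilde{\operatorname{var}}_y(\tilde{\mathbf U})^{-1}$. Solve
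$$
\widehat{\mathbf B}\widehat{\boldsymbol\Omega}-\widehat{\mathbf R}\widehat{\mathbf B}=\sum_y\tilde f_y\widetilde{\operatorname{cov}}_y(\tilde{\mathbf Z},\tilde{\mathbf U})\widetilde{\operatorname{var}}_y(\tilde{\mathbf U})^{-1}-\widehat{\mathbf R}\operatorname{ave}\{\bar{\mathbf s}(\tilde{\mathbf Z})\tilde{\mathbf U}^T\}. \tag{4}
$$
The corrected predictors are $\tilde{\mathbf U}-\widehat{\mathbf B}^T\tilde{\mathbf Z}$.

Rotating the roles of the folds gives three coefficient matrices $\boldsymbol\eta_i\in\mathbb R^{p\times d}$. Change bases so that $\widehat{\boldsymbol\eta}^T\tilde{\boldsymbol\Sigma}\boldsymbol\eta_i=\mathbf I$, and set $\widehat{\mathcal S}_k=\operatorname{span}(\boldsymbol\eta_1+\boldsymbol\eta_2+\boldsymbol\eta_3)$. If a required inverse does not exist, use LAD. Beyond the LAD fits, the computation involves only linear algebra.

**Theorem 2** *Let $2\le k\le L$. There are constants $\tau_0$ and $C$, depending only on $K$, $L$ and the law of $(\mathbf U,Y)$, with the following property. If $n\ge\tau_0p^k$, then along any sequence of distributions $P$ satisfying (1), (C1) and (C2),*

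$$
\ell(\widehat{\mathcal S}_k)\le v_k(P)+Cp^k/n+o_P(1).
$$

## 4 Comparison with All Other Methods

### 4.1 Lower bounds

A lower bound over a class containing the normal distribution would say little, since LAD is efficient there. We therefore use classes in which every member offers a prescribed gain. Fix numbers

$$
v(1)=b_1\ge b_2\ge\cdots\ge b_L>v(0).
$$

Let $\mathcal P$ consist of the distributions that satisfy (1), (C1), (C2) and $v_j(P)\le b_j$ for $j=1,\dots,L$. Estimators may be arbitrary functions of the data, and may use the $b_j$ and the law of $(\mathbf U,Y)$.

**Theorem 3** *The class $\mathcal P$ is nonempty for large $p$, and the following hold for every sequence of estimators $\widehat{\mathcal S}$.*

*(i) Suppose that $1\le k<L$ and $n/p^{k+1}\to0$, or that $k=L$. Then for every $t<b_k$,*

$$
\inf_{P\in\mathcal P}P\{\ell(\widehat{\mathcal S})\le t\}\to0 .
$$

*(ii) Suppose that $2\le k\le L$, $b_k<b_{k-1}$ and $n/p^k\to\tau\in[0,\infty)$. There is a constant $c>0$, depending only on $\boldsymbol\Omega$ and $b_1,\dots,b_L$, such that*

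$$
\limsup\ \inf_{P\in\mathcal P}P\{\ell(\widehat{\mathcal S})\le b_k+c/(1+\tau)\}<1 .
$$

In the hard distributions, most coordinates of $\mathbf Z$ are noisy random polynomials of the others. Subtracting the terms of degree at most $k$ would remove a fixed fraction of their variance. When $n=o(p^k)$, however, the degree-$k$ term behaves on the sample like additional independent noise.

### 4.2 The minimax constant

For a given sequence $(n,p)$, let $V$ be the infimum of those $t$ for which some estimator satisfies $\sup_{P\in\mathcal P}P\{\ell(\widehat{\mathcal S})>t\}\to0$. Theorems 1 and 2 hold along arbitrary sequences and therefore uniformly. Together with Theorem 3 they give the following result, in which LAD supplies the upper bound of part (b) for $\tau\le\tau_0$.

**Corollary 1** *(a) Let $1\le k\le L$. Suppose that $n/p^k\to\infty$ and, if $k<L$, that $n/p^{k+1}\to0$. Then $V=b_k$, and $\widehat{\mathcal S}_k$ attains this value. In particular, LAD is minimax when $n=o(p^2)$.*

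*(b) Let $2\le k\le L$ and $b_k<b_{k-1}$. If $n/p^k\to\tau\in[0,\infty)$, then*

$$
\frac c{1+\tau}\le V-b_k\le\frac C{1+\tau}
$$

*with positive constants that do not depend on $\tau$. Consequently, by passing to subsequences, $V\le b_k$ if and only if $n/p^k\to\infty$.*

For an illustration, take $d=1$, constant $\boldsymbol\delta_y$ and $\boldsymbol\Lambda=.01$. Then $v(1)=99$ and $v(0)=.99$, so we may choose $b_2=\cdots=b_L=1$. The loss of LAD tends to 99 throughout $\mathcal P$. No estimator can guarantee less when $n=o(p^2)$, while $\widehat{\mathcal S}_2$ guarantees 1 when $n/p^2\to\infty$.

## 5 Discussion

Within model (1), both remarks of Cook and Forzani can now be made precise. Skewness of the irrelevant predictors can make LAD inefficient, even among F2M methods. Yet ignoring their distribution is minimax until $n$ is comparable to the number of entries in a covariance matrix. This holds against all estimators, whatever their computational cost.

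We have determined the order of $V-b_k$ in the critical range, but not its exact value as a function of $\tau$. The lower bounds are worst-case statements, and they do not exclude earlier gains under additional structure such as sparsity or independent coordinates. They also do not address non-normality of $\mathbf U|Y$, which is a $d$-dimensional problem and may be much cheaper to exploit.

## A Appendix: Proofs

The estimators of Section 3 are affine equivariant and the loss is invariant, so in A.1–A.3 we take $\boldsymbol\mu=0$ and $\mathbf A=\mathbf I$. Then $\operatorname{span}(\mathbf I;\mathbf F)$ has loss $\{1+o(1)\}n|\mathbf F|^2/q$ as $\mathbf F\to0$. Order symbols for matrices refer to the spectral norm, which is equivalent to the Frobenius norm when there are $d$ columns. Put

$$
\rho=(q/n)^{1/2},\qquad\mathbf W=\boldsymbol\delta_Y^{-1}(\mathbf U-\boldsymbol\nu_Y).
$$

Then $\mathrm E\mathbf W=0$, $\mathrm E(\mathbf W\mathbf W^T)=\boldsymbol\Omega$ and $\mathrm E(\mathbf W\mathbf U^T)=\mathbf I$.

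We use three facts about independent copies $\mathbf x_1,\dots,\mathbf x_n$ of $\mathbf x\in\mathbb R^D$.

**(F1)** If $\mathbf x$ has mean zero and covariance $\mathbf V$, then $|n^{-1/2}\sum\mathbf x_i|^2$ has mean $\operatorname{tr}\mathbf V$ and variance at most $2\operatorname{tr}\mathbf V^2+\mathrm E|\mathbf x|^4/n$. This follows by expanding the square.

**(F2)** Suppose that $D=O(p)$ and that, for each $s$, $\sup_{|\mathbf a|=1}\|\mathbf a^T\mathbf x\|_s=O(1)$. Then $\operatorname{ave}(\mathbf x\mathbf x^T)=\mathrm E(\mathbf x\mathbf x^T)+o_P(1)$. Indeed, for independent centered symmetric matrices $\mathbf S_i$, Tropp (2016, Theorem 1) bounds $\mathrm E\|\sum\mathbf S_i\|$ by an absolute constant times

$$
\Big\{\log(2D)\Big\|\sum\mathrm E\mathbf S_i^2\Big\|\Big\}^{1/2}+\log(2D)\big(\mathrm E\max_i\|\mathbf S_i\|^2\big)^{1/2}.
$$

Take $\mathbf S_i=\{\mathbf x_i\mathbf x_i^T-\mathrm E(\mathbf x\mathbf x^T)\}/n$. Apart from the logarithms, the two terms are $O(\rho)$ and $O(pn^{1/s-1})$ for every $s$.

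**(F3)** If $\|\mathbf a^T\mathbf x\|_4\le\lambda\|\mathbf a^T\mathbf x\|_2$ for all $\mathbf a$ and $n\ge C\lambda^4D$, with $C$ an absolute constant, then $\operatorname{ave}(\mathbf x\mathbf x^T)\ge\frac12\mathrm E(\mathbf x\mathbf x^T)$ with probability at least $1-e^{-D}$ (Oliveira, 2016, Theorem 1.1).

For $\Pi_1\subseteq\Psi\subseteq\Pi_k$, define an operator on $q\times d$ matrices and an influence function by

$$
\mathcal L_\Psi(\mathbf B)=\mathbf B\boldsymbol\Omega-\mathbf R_\Psi\mathbf B,\qquad\boldsymbol\iota_\Psi=\mathcal L_\Psi^{-1}\{\mathbf Z\mathbf W^T-\mathbf R_\Psi\mathbf s_\Psi(\mathbf Z)\mathbf U^T\}.
$$

The eigenvalues of $\mathcal L_\Psi$ are at least $\lambda_{\min}(\boldsymbol\Omega)-1>0$, and $\operatorname{tr}\mathcal L_\Psi^{-1}=qv_\Psi$. By (2), $\mathrm E(\mathbf s_\Psi\mathbf Z^T)=\mathbf I$ and $\mathrm E(\mathbf s_\Psi\mathbf s_k^T)=\mathbf J_\Psi$. The expressions in braces for $\Psi$ and for $\Pi_k$ therefore have cross-covariance $\boldsymbol\Omega\otimes\mathbf I-\mathbf I\otimes\mathbf R_\Psi$. This is the matrix of $\mathcal L_\Psi$, and it is also the covariance of the first expression. Thus

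$$
\operatorname{var}(\boldsymbol\iota_\Psi)=\mathcal L_\Psi^{-1},\qquad\operatorname{var}(\boldsymbol\iota_\Psi-\boldsymbol\iota_k)=\mathcal L_\Psi^{-1}-\mathcal L_k^{-1}. \tag{5}
$$

Under (C1) these centered variables have fourth moments $O(q^2)$. By (F1), $n/q$ times the squared norm of their averages equals $v_\Psi+o_P(1)$ and $v_\Psi-v_k+o_P(1)$, respectively.

### A.1 Proof of Theorem 1

By (F2), $\tilde{\boldsymbol\Sigma}=\mathbf I+o_P(1)$ and $\tilde{\boldsymbol\Delta}_y=\boldsymbol\Delta_y+o_P(1)$, where $\boldsymbol\Delta_y=\operatorname{diag}(\boldsymbol\delta_y,\mathbf I_q)$. Uniformly over orthogonal matrices $(\boldsymbol\eta,\boldsymbol\eta_0)$, the objective (3) is thus within $o_P(1)$ of

$$
-\sum_yf_y\log\det(\boldsymbol\eta^T\boldsymbol\Delta_y\boldsymbol\eta)=-\sum_yf_y\log\det\boldsymbol\delta_y+\sum_yf_y\log\det\mathbf D_y.
$$

Here $\mathbf D_y\le\boldsymbol\eta_0^T\boldsymbol\Delta_y\boldsymbol\eta_0$ is the Schur complement of $\boldsymbol\eta^T\boldsymbol\Delta_y\boldsymbol\eta$. Since $\sum f_y\mathbf D_y\le\mathbf I$, the last sum is at most zero. By strict concavity, equality forces $\boldsymbol\Delta_y\boldsymbol\eta_0=\boldsymbol\eta_0$ for all $y$. As $\boldsymbol\Omega>\mathbf I$, the first $d$ rows of $\boldsymbol\eta_0$ must then vanish.

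The left side is a fixed continuous function of the top $d\times d$ block of $\boldsymbol\eta$. This block ranges over a compact set that does not depend on $p\ge2d$. Hence LAD has a basis $\boldsymbol\eta=(\mathbf I;\mathbf F)$ with $\mathbf F=o_P(1)$.

The stationarity equation is

$$
\tilde{\boldsymbol\Sigma}\boldsymbol\eta(\boldsymbol\eta^T\tilde{\boldsymbol\Sigma}\boldsymbol\eta)^{-1}=\sum_y\tilde f_y\tilde{\boldsymbol\Delta}_y\boldsymbol\eta(\boldsymbol\eta^T\tilde{\boldsymbol\Delta}_y\boldsymbol\eta)^{-1}.
$$

All sample covariances between $\mathbf Z$ and $\mathbf U$ are $O_P(\rho)$. The last $q$ rows therefore give

$$
\operatorname{ave}(\mathbf Z\mathbf U^T)+\mathbf F=\operatorname{ave}(\mathbf Z\mathbf W^T)+\mathbf F\boldsymbol\Omega+o_P(\rho+|\mathbf F|).
$$

It follows that $\mathbf F=-\operatorname{ave}(\boldsymbol\iota_1)+o_P(\rho)$, and (5) completes the proof.

### A.2 Proof of Proposition 1

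With $p$ fixed, the law of large numbers replaces (F2) in A.1. This gives the assertion about LAD.

Near the truth, the LAD moment structure consists of means $\boldsymbol\mu+\mathbf A(\boldsymbol\nu_y';0)$ and covariances $\mathbf A\operatorname{diag}(\boldsymbol\delta_y',\boldsymbol\Phi)\mathbf A^T$, with

$$
\mathbf A=\begin{pmatrix}\mathbf I&\mathbf B^T\\ \boldsymbol\beta&\mathbf I\end{pmatrix}.
$$

The corresponding subspace is $\operatorname{span}(\mathbf I;-\mathbf B)$. To first order, the moments of $\mathbf U$ in class $y$ change freely, the mean of $\mathbf Z$ changes by $\mathbf c+\boldsymbol\beta\boldsymbol\nu_y$, its covariance changes by a matrix common to all classes, and $\operatorname{cov}_y(\mathbf Z,\mathbf U)$ changes by $\mathbf B+\boldsymbol\beta\boldsymbol\delta_y$.

The information of the optimally weighted estimator is the quadratic form that the inverse covariance of the sample moments induces on these changes (Shapiro, 1986). Within a class, the moments of $\mathbf U$, the moments of $\mathbf Z$ and the cross-covariances are asymptotically uncorrelated. By (2), the leading $q\times q$ block of the inverse covariance of $(\mathbf Z,\operatorname{vech}\mathbf Z\mathbf Z^T)$ is $\mathbf J_2$. Since $\sum f_y\boldsymbol\nu_y=0$, the changes common to all classes are orthogonal to $\boldsymbol\beta$. The form for $(\mathbf B,\boldsymbol\beta)$ is therefore

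$$
\operatorname{tr}(\boldsymbol\beta^T\mathbf J_2\boldsymbol\beta\boldsymbol\Lambda)+\sum_yf_y\operatorname{tr}\{(\mathbf B+\boldsymbol\beta\boldsymbol\delta_y)\boldsymbol\delta_y^{-1}(\mathbf B+\boldsymbol\beta\boldsymbol\delta_y)^T\}.
$$

Using $\sum f_y\boldsymbol\delta_y=\mathbf I-\boldsymbol\Lambda$ and minimizing over $\boldsymbol\beta$ gives the stated matrix. Finally, $\mathbf J_2=\mathbf I$ exactly when $\mathbf Z$ is uncorrelated with $\mathbf Z\mathbf Z^T$.

### A.3 Proof of Theorem 2

Let $M=q^{1/6}$. Since $n\ge\tau_0p^2$, we have $M^2\rho\to0$. Norms of polynomials are taken under the law of $\mathbf Z$.

*The first fold.* By A.1, the LAD predictors are equivalent to $\mathbf U'=\mathbf U+\mathbf B^T\mathbf Z$ with $\mathbf B=O_P(\rho)$. The sample regression of $\mathbf Z$ on $\mathbf U'$ has intercept and slope $O_P(\rho)$. Its residual is thus a linear transformation of

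$$
\mathbf Z'=\mathbf Z+\boldsymbol\kappa,\qquad\boldsymbol\kappa=\boldsymbol\beta\mathbf U+\mathbf c,\qquad\boldsymbol\beta,\mathbf c=O_P(\rho).
$$

Orthogonal transformations of $\tilde{\mathbf U}$ and of $\tilde{\mathbf Z}$ do not affect the estimate. We may therefore suppose that $\tilde{\mathbf U}=\mathbf G_1\mathbf U'+\text{constant}$ and $\tilde{\mathbf Z}=\mathbf G_2\mathbf Z'$, with $\mathbf G_1,\mathbf G_2=\mathbf I+o_P(1)$. Condition on the first fold, on an event of probability arbitrarily close to one where these bounds hold deterministically.

For a fixed vector $\mathbf a$, (C2) gives $\|\partial_{\mathbf a}^j\psi\|_2\le(M|\mathbf a|)^j\|\psi\|_2$. The shift $\boldsymbol\kappa$ is independent of $\mathbf Z$, and each of its $L^s$ norms is $O(\rho)$. The finite Taylor expansion and (C1) yield, uniformly over $\psi\in\Pi_k$ and for each fixed $s$,

$$
\begin{aligned}
\|\psi(\mathbf Z')-\psi(\mathbf Z)\|_s&=O(M\rho)\|\psi\|_2,\\
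\|\psi(\mathbf Z')-\psi(\mathbf Z)-\boldsymbol\kappa^T\nabla\psi(\mathbf Z)\|_2&=O(M^2\rho^2)\|\psi\|_2=o(\rho)\|\psi\|_2.
\end{aligned} \tag{6}
$$

*The second fold.* A linear change of coordinates does not alter the span of the empirical score, so we work with $\mathbf Z'$. Let $\boldsymbol\varphi$ be an orthonormal basis of $\Pi_k$, of length $N\le p^k$. By (6), (C1) and (F3), its empirical Gram matrix is at least $\mathbf I/3$ with probability tending to one, provided $\tau_0$ is large.

Let $\mathbf a$ range over the $q$ columns of $\mathbf R_k^{1/2}$. Put $s_{\mathbf a}=\mathbf a^T\mathbf s_k$, so that $\|s_{\mathbf a}\|_2=1$, and let $\hat s_{\mathbf a}$ be the same combination of the empirical score. The normal equations imply

$$
\sum_{\mathbf a}\|\hat s_{\mathbf a}-s_{\mathbf a}\|_2^2\le9|\operatorname{ave}(\mathbf x)|^2,\qquad\mathbf x=\big(\partial_{\mathbf a}\boldsymbol\varphi(\mathbf Z')-s_{\mathbf a}(\mathbf Z')\boldsymbol\varphi(\mathbf Z')\big)_{\mathbf a}.
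$$

Since $\Pi_k$ is closed under translation, (2) gives $\mathrm E\partial_{\mathbf a}\psi(\mathbf Z')=\mathrm E\{s_{\mathbf a}(\mathbf Z)\psi(\mathbf Z')\}$. Taking the supremum over unit $\psi$ and using (6), we obtain $|\mathrm E\mathbf x|^2=O(qM^2\rho^2)=o(q)$.

Next, $\sum_{\mathbf a}(\partial_{\mathbf a}\psi)^2\le|\nabla\psi|^2$. Thus (C1), (C2) and Minkowski's inequality give $\mathrm E|\mathbf x|^4\le C(Nq)^2$. A unit linear combination of the entries of $\mathbf x$ has the form $\sum_{\mathbf a}(\partial_{\mathbf a}\psi_{\mathbf a}-s_{\mathbf a}\psi_{\mathbf a})(\mathbf Z')$ with $\sum\|\psi_{\mathbf a}\|_2^2=1$. Hence $\|\operatorname{var}(\mathbf x)\|\le CM^2q=o(Nq)$. By (F1), with probability tending to one,

$$
\sum_{\mathbf a}\|\hat s_{\mathbf a}-s_{\mathbf a}\|_2^2\le CNq/n+o(q). \tag{7}
$$

The constant does not depend on the first-fold event, because $M\rho\to0$.

Put $\mathbf D=\mathbf I-\mathbf R_k^{1/2}\mathbf J_\Psi\mathbf R_k^{1/2}\ge0$. Its trace is the sum of the squared distances from the $s_{\mathbf a}$ to $\Psi$, so it is bounded by (7). At most $2\operatorname{tr}\mathbf D$ of its eigenvalues exceed $1/2$, and $(1-x)^{-1}\le1+2x$ on $[0,1/2]$. Therefore $\mathbf R_\Psi$ is at most $\mathbf R_k^{1/2}(\mathbf I+2\mathbf D)\mathbf R_k^{1/2}$ plus a positive semi-definite matrix of rank at most $2\operatorname{tr}\mathbf D$. Since $\mathbf R_k\le\mathbf R_\Psi\le\mathbf I$, eigenvalue interlacing gives $\operatorname{tr}(\mathbf R_\Psi-\mathbf R_k)\le4\operatorname{tr}\mathbf D$. As $v$ is Lipschitz,

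$$
0\le v_\Psi-v_k\le Cp^k/n+o_P(1). \tag{8}
$$

*The third fold.* Condition also on the second fold. Now let $\boldsymbol\varphi$ be an orthonormal basis of $\Psi$, of length at most $2q+1$. Let $\mathbf H$ be its mean Jacobian under $\mathbf Z$, so that $\mathbf s_\Psi=\mathbf H^T\boldsymbol\varphi$ and $\mathbf H^T\mathbf H=\mathbf J_\Psi\ge\mathbf I$.

Let $\widehat{\mathbf G}$ and $\widehat{\mathbf H}$ be the empirical Gram matrix and mean Jacobian at $\mathbf Z'$. By (6) and (F2), $\widehat{\mathbf G}=\mathbf I+o_P(1)$. Applying (6) to partial derivatives shows that $\mathrm E\widehat{\mathbf H}-\mathbf H=O(M^2\rho)$. Moreover $\mathrm E|\widehat{\mathbf H}-\mathrm E\widehat{\mathbf H}|^2=O(qM^2/n)$. Thus $\widehat{\mathbf H}=\mathbf H+o_P(1)$.

First evaluate (4) with $(\mathbf U',\mathbf Z')$ in place of $(\tilde{\mathbf U},\tilde{\mathbf Z})$. Then

$$
\widehat{\mathbf R}=(\widehat{\mathbf H}^T\widehat{\mathbf G}^{-1}\widehat{\mathbf H})^{-1},\qquad\widehat{\mathbf R}\bar{\mathbf s}=\mathbf Q\boldsymbol\varphi,\qquad\mathbf Q=\widehat{\mathbf R}\widehat{\mathbf H}^T\widehat{\mathbf G}^{-1}.
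$$

The matrix $\widehat{\mathbf H}\mathbf R_\Psi^{1/2}$ is within $o_P(1)$ of $\mathbf H\mathbf R_\Psi^{1/2}$, which has orthonormal columns. Together with $\mathbf Q\widehat{\mathbf H}=\mathbf I$, this gives

$$
\widehat{\mathbf R}=\mathbf R_\Psi+o_P(1),\qquad\mathbf Q=\mathbf R_\Psi\mathbf H^T+o_P(1),\qquad\mathbf Q\mathbf H=\mathbf I+o_P(1).
$$

By (6), the difference $\boldsymbol\varphi(\mathbf Z')\mathbf U'^T-\boldsymbol\varphi(\mathbf Z)\mathbf U^T$ has second moment $o(q)$, so its average is within $o_P(\rho)$ of its mean. Applying (6) to unit combinations of $\boldsymbol\varphi$ shows that this mean is

$$
\mathbf H\boldsymbol\beta+\mathrm E\{\boldsymbol\varphi(\mathbf Z)\mathbf Z^T\}\mathbf B+o(\rho).
$$

The term subtracted in (4) is consequently

$$
\operatorname{ave}\{\mathbf R_\Psi\mathbf s_\Psi(\mathbf Z)\mathbf U^T\}+\boldsymbol\beta+\mathbf R_\Psi\mathbf B+o_P(\rho).
$$

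By (F2), $\widetilde{\operatorname{cov}}_y(\mathbf Z',\mathbf U')=\widetilde{\operatorname{cov}}_y(\mathbf Z,\mathbf U)+\boldsymbol\beta\boldsymbol\delta_y+\mathbf B+o_P(\rho)$. The first term on the right of (4) is therefore

$$
\operatorname{ave}(\mathbf Z\mathbf W^T)+\boldsymbol\beta+\mathbf B\boldsymbol\Omega+o_P(\rho).
$$

Both terms are $O_P(\rho)$. Restoring $\mathbf G_1$ and $\mathbf G_2$ changes them by $o_P(\rho)$, and changes the operator on the left of (4) by $o_P(1)$. The constant in $\tilde{\mathbf U}$ has no effect, since $\operatorname{ave}(\bar{\mathbf s})=0$. The matrix $\boldsymbol\beta$ cancels, leaving

$$
\widehat{\mathbf B}=\mathbf B+\operatorname{ave}(\boldsymbol\iota_\Psi)+o_P(\rho).
$$

The corrected predictors thus have basis $(\mathbf I;-\operatorname{ave}(\boldsymbol\iota_\Psi)+o_P(\rho))$.

*Combining the folds.* Let $\mathbf F_i$ be the average of $\boldsymbol\iota_k$ on fold $i$. Let $\mathbf F_i'$ be the average there of $\boldsymbol\iota_\Psi-\boldsymbol\iota_k$, with $\Psi$ learned from the other two folds. The normalizing matrices are $\mathbf I+o_P(1)$, so

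$$
\ell(\widehat{\mathcal S}_k)=\rho^{-2}\Big|\frac13\sum_i(\mathbf F_i+\mathbf F_i')\Big|^2+o_P(1).
$$

By (5), (8) and (F1),

$$
\rho^{-2}\Big|\frac13\sum_i\mathbf F_i\Big|^2=v_k+o_P(1),\qquad\rho^{-2}|\mathbf F_i'|^2\le Cp^k/n+o_P(1).
$$

For $j\ne i$, conditioning on the folds other than $i$ gives $\langle\mathbf F_i',\mathbf F_j\rangle=O_P(\rho/\sqrt n)=o_P(\rho^2)$. For $j=i$, the bound $o_P(\rho^2)$ follows by applying (5) and (F1) to $\mathbf F_i$, $\mathbf F_i'$ and their sum. This proves the theorem.

### A.4 Proof of Theorem 3

*The hard distributions.* Fix $\theta\in(0,1)$ and $1=r_1\ge r_2\ge\cdots\ge r_L>0$ such that

$$
\theta v(0)+(1-\theta)v(r_j)<b_j,\qquad j=2,\dots,L. \tag{9}
$$

Put $m=\lfloor\theta q\rfloor$, $\alpha_j^2=r_{j-1}-r_j$, $\sigma^2=r_L$ and $\epsilon=q^{-1/8}$. Let $\boldsymbol\omega\in\mathbb R^m$ have independent coordinates equal to $2$ with probability $1/5$ and to $-1/2$ otherwise. These coordinates have mean zero and variance one. With independent standard normal vectors $\boldsymbol\gamma$ and $\boldsymbol\gamma'$, define

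$$
\boldsymbol\xi=(1-\epsilon^2)^{1/2}\boldsymbol\omega+\epsilon\boldsymbol\gamma,\qquad\boldsymbol\zeta=\mathbf f(\boldsymbol\xi)+\sigma\boldsymbol\gamma',\qquad\mathbf f=\sum_{j=2}^L\alpha_j\mathbf T_j\mathbf h_j.
$$

Here $\mathbf h_j(\boldsymbol\xi)$ lists the $N_j=\binom mj$ products of $j$ distinct coordinates of $\boldsymbol\xi$. These products are orthonormal. The $(q-m)\times N_j$ matrices $\mathbf T_j$ are drawn once, with independent $N(0,1/N_j)$ entries.

Given $\mathbf T=(\mathbf T_j)$, let $\mathbf Z^\circ=(\boldsymbol\xi;\boldsymbol\zeta)$, and let $\mathbf Z$ be its standardized version. Since $q/N_j\to0$, we have $\mathbf T_j\mathbf T_j^T=\mathbf I+o_P(1)$. Standardization thus multiplies $\mathbf Z^\circ$ by $\mathbf I+o_P(1)$. We check that the resulting distribution belongs to $\mathcal P$ with probability tending to one.

For $\psi\in\Pi_L$, the variable $F=\psi(\mathbf Z^\circ)$ is a polynomial of degree at most $L^2$ in $(\boldsymbol\omega,\boldsymbol\gamma,\boldsymbol\gamma')$. Hypercontractivity for product measures with atoms of mass at least $1/5$ gives $\|F\|_s\le(5s)^{L^2/2}\|F\|_2$ (O'Donnell, 2014, Theorem 10.21). Normal coordinates are covered by the central limit theorem. Since $5s\le s^4$, (C1) holds.

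Given $\boldsymbol\xi$, the Jacobian $D\mathbf f$ has independent centered normal rows with covariance

$$
\mathbf C=\sum_j\alpha_j^2N_j^{-1}(D\mathbf h_j)^TD\mathbf h_j.
$$

Counting monomials shows that the diagonal entries of $\mathbf C$ have $L^4$ norm $O(m^{-1})$, and that the other entries have $L^2$ norm $O(m^{-2})$. Bounding the diagonal part by its largest entry and the rest by its Frobenius norm gives $\mathrm E\|\mathbf C\|^2=O(m^{-3/2})$. Hence $\mathrm E(\|D\mathbf f\|^4|\mathbf T)=O_P(q^{1/2})$.

For fixed $\mathbf T$, the Hermite expansion gives $\mathrm E|\nabla_{\boldsymbol\gamma,\boldsymbol\gamma'}F|^2\le L^2\mathrm EF^2$. By the chain rule,

$$
\nabla_{\boldsymbol\zeta}\psi=\sigma^{-1}\nabla_{\boldsymbol\gamma'}F,\qquad\nabla_{\boldsymbol\xi}\psi=\epsilon^{-1}\nabla_{\boldsymbol\gamma}F-(D\mathbf f)^T\nabla_{\boldsymbol\zeta}\psi.
$$

Cauchy–Schwarz and (C1) now yield $\mathrm E|\nabla\psi|^2\le O_P(q^{1/4})\mathrm E\psi^2$, uniformly in $\psi$. This implies (C2).

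Finally, if $\boldsymbol\psi\in\Pi_j^q$ has mean Jacobian $\mathbf I$, then (2) gives

$$
\mathrm E(\boldsymbol\psi\boldsymbol\psi^T)-\mathbf R_j=\mathrm E\{(\boldsymbol\psi-\mathbf R_j\mathbf s_j)(\boldsymbol\psi-\mathbf R_j\mathbf s_j)^T\}\ge0.
$$

For $j\ge2$, take the components of $\boldsymbol\psi$ to be $\xi_a-\frac23(\xi_a^2-1)$, $a\le m$, followed by $\boldsymbol\zeta-\sum_{i=2}^j\alpha_i\mathbf T_i\mathbf h_i(\boldsymbol\xi)$. The mean Jacobian is $\mathbf I$. The first $m$ components are independent and centered. They have variance $O(\epsilon^2)$, because their defining polynomial vanishes at $2$ and $-1/2$. Thus $\mathbf R_j\le\operatorname{diag}(0,r_j\mathbf I_{q-m})+o_P(1)\mathbf I$, and (9) gives $v_j(P)\le b_j$ with probability tending to one.

*The averaged likelihood.* Let $\mathbb U,\mathbb W,\mathbb Z_1,\mathbb Z_2$ be the matrices whose $n$ rows are the sampled values of $\mathbf U,\mathbf W,\boldsymbol\xi,\boldsymbol\zeta$, and let $\mathbb Z=(\mathbb Z_1,\mathbb Z_2)$. After averaging over $\mathbf T$, the columns of $\mathbb Z_2$ given $\mathbb Z_1$ are independent $N_n(0,\boldsymbol\Gamma)$, where

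$$
\boldsymbol\Gamma=\sigma^2\mathbf I+\sum_{j=2}^L\alpha_j^2\boldsymbol\Gamma_j,\qquad(\boldsymbol\Gamma_j)_{il}=N_j^{-1}\mathbf h_j(\boldsymbol\xi_i)^T\mathbf h_j(\boldsymbol\xi_l).
$$

The diagonal entries of $\boldsymbol\Gamma_j$ are U-statistics with mean one and variance $O(1/m)$. The other entries have mean zero and variance $1/N_j$. Entries in the same row are uncorrelated. Thus, for a fixed vector $\mathbf u$,

$$
\mathrm E\boldsymbol\Gamma_j=\mathbf I,\qquad\mathrm E|(\boldsymbol\Gamma_j-\mathbf I)\mathbf u|^2=\{O(1/m)+(n-1)/N_j\}|\mathbf u|^2. \tag{10}
$$

Separating diagonal and off-diagonal terms also shows that $\mathbb W^T\boldsymbol\Gamma\mathbb W/n$ has mean $\boldsymbol\Omega$ and converges to $\boldsymbol\Omega$ in probability.

Let $\boldsymbol\Gamma_{>k}=\sigma^2\mathbf I+\sum_{j>k}\alpha_j^2\boldsymbol\Gamma_j$. In both parts of the theorem, $n/N_j\to0$ for $k<j\le L$. Since $\boldsymbol\Gamma_{>k}\ge\sigma^2\mathbf I$, (10) implies

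$$
\mathrm E|\boldsymbol\Gamma_{>k}^{-1}\mathbf u-\mathbf u/r_k|^2=o(1)|\mathbf u|^2. \tag{11}
$$

Now $\boldsymbol\Gamma\ge\boldsymbol\Gamma_{>k}$, and $\mathbb U$ is independent of these matrices. With $r=r_k$ we obtain

$$
\mathrm E(\mathbb U^T\boldsymbol\Gamma^{-1}\mathbb U)/n\le\{1/r+o(1)\}\mathbf I. \tag{12}
$$

For this value of $r$ we also have $\mathbb U^T\boldsymbol\Gamma^{-1}\mathbb U/n\le\{1/r+o_P(1)\}\mathbf I$.

In part (ii), (12) holds with a larger $r$. Put $\tau'=\lim n/N_k=k!\,\tau/\theta^k$. For a scalar $s>0$, let $\mathbf w=\mathbf u-s\alpha_k^2\boldsymbol\Gamma_k\mathbf u$. The formula $\mathbf u^T\boldsymbol\Gamma^{-1}\mathbf u=\max_{\mathbf x}(2\mathbf x^T\mathbf u-\mathbf x^T\boldsymbol\Gamma\mathbf x)$ and the bound $\boldsymbol\Gamma\ge\boldsymbol\Gamma_{>k}+\alpha_k^2\boldsymbol\Gamma_k$ give

$$
\mathbf u^T\boldsymbol\Gamma^{-1}\mathbf u\le\mathbf w^T\boldsymbol\Gamma_{>k}^{-1}\mathbf w+s^2\alpha_k^2\mathbf u^T\boldsymbol\Gamma_k\mathbf u.
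$$

Expand the first term and use (10) and (11). The expectation of the right side, divided by $|\mathbf u|^2$, is at most

$$
\frac1{r_k}-\frac{2s\alpha_k^2}{r_k}+\frac{s^2\alpha_k^4(1+\tau')}{\sigma^2}+s^2\alpha_k^2+o(1).
$$

Take $s=\sigma^2/(2+\tau')$ and recall that $r_k,\alpha_k^2,\sigma^2\le1$. Then (12) holds with

$$
\frac1r=\frac1{r_k}-\frac{\alpha_k^2\sigma^2}{2+\tau'}. \tag{13}
$$

This $r$ is at most one, because $\alpha_k^2\le1-r_k$.

*The local parameters.* Let $\mathbf B$ and $\boldsymbol\beta$ be $q\times d$ matrices, with the first $m$ rows of $\boldsymbol\beta$ equal to zero. Define $\mathbf X=(\mathbf X_1;\mathbf X_2)$ by

$$
\mathbf U=\mathbf X_1-\mathbf B^T\mathbf X_2,\qquad\mathbf Z^\circ=\mathbf X_2-\boldsymbol\beta\mathbf X_1.
$$

Give the free entries of $\boldsymbol\vartheta=\sqrt n(\mathbf B,\boldsymbol\beta)$ independent priors with density $a^{-1}\cos^2\{\pi x/(2a)\}$ on $[-a,a]$. Each has Fisher information $\pi^2/a^2$. For fixed $a$ we have $\mathbf B,\boldsymbol\beta=O(\rho)$.

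The target is $\operatorname{span}(\mathbf I;-\mathbf B)$. Write the estimate as $\operatorname{span}(\mathbf I;-\widehat{\mathbf B})$, with $\widehat{\mathbf B}=0$ if this is impossible, and put $\mathbf e=\sqrt n(\mathbf B-\widehat{\mathbf B})$. Outside a set of $\mathbf T$ of vanishing probability, the distribution lies in $\mathcal P$ and $\operatorname{var}(\mathbf X)=\mathbf I+o(1)$. There $\ell\le t$ implies $|\mathbf e|^2/q\le t+o(1)$.

Fix $t'>t$. Let $\chi$ be a smooth function of $|\mathbf e|^2/q$ with values in $[0,1]$, equal to one on a neighborhood of $[0,t]$ and to zero beyond $t'$. Taking expectations under the joint law of the parameters and data,

$$
\inf_{P\in\mathcal P}P(\ell\le t)\le\mathrm E\chi+o(1). \tag{14}
$$

The likelihood contains the Jacobian factor $\det(\mathbf I-\mathbf B^T\boldsymbol\beta)^n$, and $\mathbb Z_1$ is observed directly. Split $\mathbf B$ into its first $m$ rows $\mathbf B_1$ and the rest $\mathbf B_2$. The derivatives of the averaged log likelihood in $\mathbf B$ and in the free rows of $\boldsymbol\beta$ are, respectively,

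$$
(\mathbf I-\boldsymbol\beta\mathbf B^T)^{-1}\{\mathbb Z^T\mathbb W+\boldsymbol\beta(\mathbb U^T\mathbb W-n\mathbf I)\}
$$

and

$$
\{\mathbb Z_2^T\boldsymbol\Gamma^{-1}\mathbb U+\mathbb Z_2^T\boldsymbol\Gamma^{-1}\mathbb Z_1\mathbf B_1+(\mathbb Z_2^T\boldsymbol\Gamma^{-1}\mathbb Z_2-n\mathbf I)\mathbf B_2\}(\mathbf I-\boldsymbol\beta^T\mathbf B)^{-1}.
$$

Given $\mathbb Z_1$, the matrix $\boldsymbol\Gamma^{-1/2}\mathbb Z_2$ is standard normal, and $\boldsymbol\Gamma\ge\sigma^2\mathbf I$. The first term in each pair of braces therefore has second moment $O(nq)$. The other terms have second moment $O(nq\rho^2)$.

Thus the score of the joint density with respect to $\boldsymbol\vartheta$, including the prior, is $(\mathbf S,\mathbf S')$ plus a remainder, where

$$
\mathbf S=n^{-1/2}\mathbb Z^T\mathbb W,\qquad\mathbf S'=n^{-1/2}\mathbb Z_2^T\boldsymbol\Gamma^{-1}\mathbb U.
$$

The remainder has second moment at most $\{C/a^2+o(1)\}q$, with $C$ independent of $a$.

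*Integration by parts.* Let a subscript $j$ denote a row, written as a column, and index the rows of $\mathbf S'$ by $j>m$. For an $r$ satisfying (12), define

$$
\mathbf D_j=\boldsymbol\Omega^{-1}\mathbf S_j\quad(j\le m),\qquad\mathbf D_j=(\boldsymbol\Omega-r\mathbf I)^{-1}(\mathbf S_j-r\mathbf S_j')\quad(j>m).
$$

Consider the following vector field in $\boldsymbol\vartheta$. Its $\mathbf B$ rows are $\chi\boldsymbol\Omega^{-1}\mathbf e_j$ for $j\le m$ and $\chi(\boldsymbol\Omega-r\mathbf I)^{-1}\mathbf e_j$ for $j>m$. Its $\boldsymbol\beta$ rows are $-r\chi(\boldsymbol\Omega-r\mathbf I)^{-1}\mathbf e_j$.

For fixed data, $\mathbf e$ does not depend on $\boldsymbol\beta$, and differentiating $\chi$ contributes $O(1)$. The divergence of the field is therefore $bq\chi+O(1)$, where

$$
b=\theta v(0)+(1-\theta)v(r).
$$

Its inner product with $(\mathbf S,\mathbf S')$ is $\chi\langle\mathbf e,\mathbf D\rangle$. The prior density vanishes on the boundary, so the expected inner product with the full score is minus the expected divergence. Since $|\mathbf e|^2\le t'q$ wherever $\chi>0$,

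$$
b\,\mathrm E\chi\le\sqrt{t'}\,\mathrm E(\chi|\mathbf D|/\sqrt q)+C/a+o(1). \tag{15}
$$

Given $\mathbb W$, the rows $\mathbf S_j$, $j\le m$, are independent and centered. They have covariance $\mathbb W^T\mathbb W/n$ and fourth moments $O_P(1)$. Given $(\mathbb U,\mathbb W,\mathbb Z_1)$, the rows $\mathbf S_j-r\mathbf S_j'$, $j>m$, are independent centered normal vectors with covariance

$$
n^{-1}(\mathbb W^T\boldsymbol\Gamma\mathbb W-r\mathbb W^T\mathbb U-r\mathbb U^T\mathbb W+r^2\mathbb U^T\boldsymbol\Gamma^{-1}\mathbb U).
$$

By (12), the mean of this matrix is at most $\boldsymbol\Omega-r\mathbf I+o(1)\mathbf I$. Hence $\mathrm E|\mathbf D|^2/q\le b+o(1)$. When $r=r_k$, the matrix bound also holds in probability. Chebyshev's inequality, applied conditionally, then gives $|\mathbf D|^2/q\le b+o_P(1)$.

*Part (i).* Choose $r_j=v^{-1}(b_j)$, which satisfies (9), and take $r=r_k$. Given $t<b_k$, choose $\theta$ and $t'$ so that $t<t'<b$. The variables $|\mathbf D|/\sqrt q$ are bounded in $L^2$, so $\mathrm E(|\mathbf D|/\sqrt q-\sqrt b)_+\to0$. By (15),

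$$
(b-\sqrt{t'b})\,\mathrm E\chi\le C/a+o(1).
$$

Use (14), and let $a\to\infty$ after $p\to\infty$.

*Part (ii).* Keep $r_j=v^{-1}(b_j)$ for $j\ne k$. Since $b_k<b_{k-1}$, we can fix $\theta$ so small that the solution $r_*$ of

$$
\theta v(0)+(1-\theta)v(r_*)=b_k
$$

lies below $r_{k-1}$. Every $r_k\in[v^{-1}(b_k),r_*)$ then satisfies (9). Over this range, $r_k$, $\alpha_k^2$ and $\sigma^2$ are bounded below by positive constants that do not depend on $\tau$.

The $r$ in (13) thus satisfies $r-r_k\ge c'/(1+\tau)$ for some $c'>0$. The derivative of $v$ is bounded away from zero. Taking $r_k$ sufficiently close to $r_*$ therefore gives $b\ge b_k+2c/(1+\tau)$, with $c>0$ independent of $\tau$.

Set $t=b_k+c/(1+\tau)$ and choose $t'\in(t,b)$. From (15) and Cauchy–Schwarz,

$$
\limsup\mathrm E\chi\le\sqrt{t'/b}+C/a,
$$

which is less than one for large $a$. Inequality (14) completes the proof.
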